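# Unique Factorization of Hidden Markov Sources as a Basis for Blind Deinterleaving

Claude

*Autonomous unpublished manuscript*

## Abstract

When independent sources write to one log over a shared alphabet, the law of the log may admit several explanations. We resolve this ambiguity for all ergodic hidden Markov sources merged by a memoryless random switch. We prove that every such source factors uniquely into finitely many primes, up to i.i.d. noise, and that every decomposition of it into independent sources is a grouping of these primes. No rank, separation or genericity condition is required, and the competing sources may be arbitrary processes. When emission probabilities are positive, the primes are themselves hidden Markov sources, so the stream has a unique finest decomposition. The primes correspond to fundamental weights of a semisimple Lie algebra attached to the source. As consequences, we identify overlapping Markov sources of arbitrary unknown orders under a mild support condition, and we estimate the primes from one stream at the parametric rate without knowing their number or sizes. Uniqueness fails without ergodicity.

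## 1 Introduction

Many sequential data sets record several independent activities at once. A DNS resolver merges the requests of its clients, and a sensor log merges concurrent tasks (Asiaee et al. 2018; Landwehr 2008). Blind deinterleaving is the problem of learning the individual sources from the merged stream, without labels indicating which source produced each symbol.

Batu, Guha, and Kannan (2004) formulated the problem for first-order Markov chains. They treated disjoint alphabets, and two overlapping chains under an additional condition. Seroussi, Szpankowski, and Weinberger (2012) developed a uniqueness theory and a consistent estimator for Markov sources of unknown order. Their theory also requires disjoint alphabets, and they single out the overlapping case as an interesting and apparently harder problem. For overlapping or hidden Markov sources, published methods fit a product-state model or a recurrent network (Landwehr 2008; Minot and Lu 2014; Asiaee et al. 2018).

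Hidden states raise a difficulty that comes before estimation. An interleaving of hidden Markov models (HMMs) is itself an HMM, so any proposed source might split further. Two analysts might also split the same stream in incompatible ways, particularly if they use different model classes. Does a stream have a well-defined finest decomposition into independent sources?

General results on latent-variable models do not answer this question. Generic identifiability of HMMs (Allman, Matias, and Rhodes 2009) excludes a null set of parameters, and interleavings form such a set. Spectral learning (Hsu, Kakade, and Zhang 2012) estimates the merged law without splitting it. Work on mixtures of Markov chains (Gupta, Kumar, and Vassilvitskii 2016) assumes that each observed trajectory comes from a single source.

We approach the question through the arithmetic of probability laws, which studies independent summands through the zeros of a transform (Linnik and Ostrovskii 1977). Interleaving is the shuffle product, and a classical transform turns it into pointwise multiplication (Ree 1958; Fliess 1981). The closest factorization theorems are those of Ritt (1927), for exponential polynomials, and Radford (1979), for shuffle polynomials. The first does not see the order of symbols, and the second concerns finitely supported series. The additional structure we use comes from ergodicity. It forces the transform of an HMM to be a generalized principal minor, in the sense of Fomin and Zelevinsky (1999).

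We make three contributions:

1. We prove unique factorization for every ergodic HMM, in a ring that contains all processes on the alphabet. The theorem therefore constrains nonparametric explanations of the stream, even in the presence of arbitrary background traffic.
2. We show that, under positive emissions, every prime is an HMM up to i.i.d. noise. This gives existence and uniqueness of the finest decomposition.
3. We give checkable conditions for primality, deduce exact identifiability of overlapping higher-order Markov sources, and construct a root-$N$ consistent estimator of the primes.

Section 2 sets up the model and Section 3 states the results. Section 4 examines exact examples, Section 5 discusses scope and limitations, and Section 6 concludes. Complete proofs are in Appendix A.

## 2 Theoretical Framework

We first express interleaving as multiplication in a ring, and then introduce the series that will serve as its primes.

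### 2.1 Interleaving Model and Memoryless Noise

Fix a finite alphabet $\Sigma$. A *source* consists of a rate $\alpha>0$ and the law $P$ of an infinite sequence over $\Sigma$. It need not be stationary. We identify a source with its *series*
$$p(w)=\alpha^{|w|}P(w),\qquad w\in\Sigma^*,$$
where $P(w)$ is the probability that the sequence begins with $w$.

To *interleave* independent sources, we choose one independently at each step, with probability proportional to its rate, and output its next unused symbol. The rate of the result is the sum of the rates. An observed stream is normalized to have rate one. Summing over the choices shows that the interleaving of $p$ and $q$ has series
$$(p*q)(w)=\sum_{I\subseteq\{1,\dots,|w|\}}p(w_I)\,q(w_{I^c}), \tag{1}$$
where $w_I$ is the subword in positions $I$.

Let $\mathcal R$ be the set of real series with $|p(w)|\le C^{|w|+1}$ for some constant $C$. It is a commutative ring under $*$ and contains every source.

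For $c\in\mathbb R^\Sigma$, put $e_c(w)=\prod_i c_{w_i}$. Then $e_c*e_{c'}=e_{c+c'}$, and $e_0$ is the identity. The *memoryless* (i.i.d.) sources are the $e_c$ with $c\ge0$ and $c\ne0$.

**Definition 2.1 (Equivalence and Primes).** Write $p\sim q$ if $p=e_c*q$ for some $c$. A series is *centered* if it equals one on the empty word and zero on each letter. A nonzero, noninvertible $\varphi\in\mathcal R$ is *prime* if, whenever it divides $q*r$ in $\mathcal R$, it divides $q$ or $r$.

Two sources are equivalent exactly when they become equal after each is interleaved with suitable memoryless noise. Every source is equivalent to exactly one centered series. The noise ambiguity is unavoidable, because $(p*e_c)*q=p*(e_c*q)$.

### 2.2 Linear Representations and Highest Weights

A *representation* of $p$ consists of a row vector $u$, square matrices $M_a$, and a column vector $v$ with $p(w)=uM_wv$, where $M_w=M_{w_1}\cdots M_{w_m}$. The *rank* of $p$ is the smallest dimension of a representation. Multiplication by $e_c$ replaces $M_a$ by $M_a+c_aI$. The product of two series is represented by $M_a\otimes I+I\otimes M'_a$.

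Let $\mathfrak g$ be a complex semisimple Lie algebra generated by elements $X_a$, $a\in\Sigma$. Fix a Cartan subalgebra, simple roots $\beta_i$, and fundamental weights $\omega_i$. The irreducible finite-dimensional modules $V_\mu$ are indexed by the dominant weights $\mu=\sum_i\mu_i\omega_i$, with integers $\mu_i\ge0$. We write $\mu\le\lambda$ when $\mu_i\le\lambda_i$ for every $i$.

**Definition 2.2 (Highest-Weight Series).** Let $v_\mu\in V_\mu$ be a highest-weight vector. Let $u_\mu$ satisfy $u_\mu v_\mu=1$ and vanish on all other weight spaces. Define the complex series
$$\delta_\mu(w)=u_\mu X_wv_\mu .$$

## 3 Theoretical Justification for Deinterleaving

We show that every ergodic HMM is a highest-weight series up to noise, and that its possible decompositions can be read from the weight.

### 3.1 Ergodic Sources and Highest Weights

**Assumption 3.1 (Ergodic HMM).** The source has the form
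$$p(w)=\alpha^{|w|}\pi T_w\mathbf 1 .$$
Here the $T_a$ are nonnegative $d\times d$ matrices, $T=\sum_aT_a$ is stochastic and irreducible, and $\pi$ is its stationary distribution.

Periodic chains, zero entries and redundant states are all allowed. The class contains every stationary ergodic Markov source of finite order, and it is closed under interleaving.

**Lemma 3.2 (Structure of an Ergodic Source).** *Let $p$ satisfy Assumption 3.1 and not be memoryless. There are $\mathfrak g$, generators $X_a$, and a dominant weight $\lambda\neq0$ such that:*

*(a) $p\sim\delta_\lambda$ and $\sum_i\lambda_i\le d-1$.*

*(b) $\delta_{\mu+\nu}=\delta_\mu*\delta_\nu$ for all dominant $\mu,\nu$.*

*(c) If $0\ne\mu\le\lambda$, then $\delta_\mu$ has rank $\dim V_\mu\in[2,d]$. On $V_\mu$, the operator $\sum_aX_a$ has an algebraically simple eigenvalue of strictly largest real part, with eigenvectors $u_\mu$ and $v_\mu$.*

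*Proof Intuition.* Ergodicity puts the rank-one projection $vu$ in the algebra generated by a minimal representation. The representation is therefore irreducible, and its traceless parts generate a semisimple Lie algebra. The stationary vector is a dominant eigenvector, which makes it a highest-weight vector. See Appendix A.2.

### 3.2 Prime Components and Unique Factorization

Lemma 3.2 supplies one factorization. The main theorem says that it accounts for all others.

**Theorem 3.3 (Unique Factorization).** *Let $p$ satisfy Assumption 3.1.*

*(a) There is a unique multiset of centered primes $\varphi_1,\dots,\varphi_K\in\mathcal R$ such that*
$$p\sim\varphi_1*\cdots*\varphi_K .$$
*Moreover, $K\le d-1$ and each $\varphi_i$ has rank at most $d$.*

*(b) Suppose $p\sim q_1*\cdots*q_m$ for arbitrary sources $q_j$. Then the primes can be partitioned into $m$ possibly empty groups so that $q_j$ is equivalent to the product of group $j$.*

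*(c) Suppose $p*b\sim q_1*\cdots*q_m$, where the background source $b$ is also arbitrary. Then the primes can be partitioned so that the product of group $j$ divides $q_j$.*

*Proof Intuition.* The transform of $\delta_{\omega_i}$ comes from a function on a simply connected group, where it vanishes on an irreducible hypersurface. Transforms of arbitrary sources live on a much larger group. Simple connectivity keeps the smooth part of the hypersurface connected after lifting to that group. If a product vanishes there, one factor must vanish on all of it. See Appendix A.3.

So far the primes are signed series. A standard positivity condition gives them a probabilistic meaning.

**Assumption 3.4 (Positivity).** Assumption 3.1 holds and every $T_a$ is irreducible.

This includes every HMM with an irreducible hidden chain and positive emission probabilities. It is preserved by interleaving. Call a source *indecomposable* if it is not memoryless and is not equivalent to an interleaving of two non-memoryless sources.

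**Theorem 3.5 (Unique Finest Decomposition).** *Under Assumption 3.4, each prime of $p$ is equivalent to an HMM whose matrices have strictly positive entries. Hence $p$ is equivalent to an interleaving of finitely many indecomposable HMMs. Every decomposition of $p$ into indecomposable sources agrees with this one, up to order and equivalence.*

*Proof Intuition.* Positivity makes long matrix products nearly rank one, and this singular-value gap passes to each prime. The gap yields a cone into which the matrices of the prime point strictly. After adding noise, they preserve a polyhedral cone whose generators serve as hidden states. See Appendix A.4.

### 3.3 Implications for Identification and Learning

When the true sources are prime, they are exactly the factors of the stream. Primality can be checked one source at a time.

**Theorem 3.6 (Identifiable Sources).** *A non-memoryless source satisfying Assumption 3.1 is prime in either of the following cases.*

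*(a) No eigenvalues $\theta_1,\theta_2,\theta_3\ne1$ of $T$, with repetitions allowed, satisfy $\theta_1+\theta_2=1+\theta_3$.*

*(b) It is Markov of order one, or it is Markov of any finite order and some letter $a$ has $P(a^j)>0$ for every $j$.*

*Among interleavings of such sources and memoryless noise, the law determines the number of non-memoryless sources and their multiset up to equivalence. Within class (b), it determines their rates and laws exactly, together with the pooled noise.*

Condition (a) places no restriction on emissions. It holds for every two-state chain, and whenever all eigenvalues other than $1$ have modulus below $1/3$. Condition (b) covers all higher-order chains with positive transitions. In both cases the sources may share every symbol and may coincide.

**Theorem 3.7 (Learning the Primes).** *There is an estimator, using only $\Sigma$ and the first $N$ symbols, with the following property for every stream satisfying Assumption 3.1. With probability tending to one, it returns the correct number of primes and their ranks. Its output is within $O_P(N^{-1/2})$ of minimal representations of those primes.*

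*Proof Intuition.* The bounds in Theorem 3.3(a) make factorization a semialgebraic operation. The model class is then a countable union of compact sets on which factorization is Lipschitz, and we select the first set that fits the data. See Appendix A.6.

## 4 Validation on Exact Examples

### 4.1 Degenerate Interleavings

A non-memoryless ergodic two-state HMM has $\mathfrak g=\mathfrak{sl}_2$ and $\lambda=\omega_1$. Interleaving $k$ copies at equal rates gives the weight $k\omega_1$. The stream has rank $k+1$, although its product model has $2^k$ states.

Rank can also drop for distinct sources. Interleave the stationary periodic sources $(1234)^\infty$ and $(4321)^\infty$ at equal rates. The matrices of the first are multiples of $E_{12},E_{23},E_{34},E_{41}$, and they generate $\mathfrak{sl}_4$. Conjugation by $\operatorname{diag}(1,-1,1,-1)$ identifies the second source with the dual module. The stream has weight $\omega_1+\omega_3$ and rank $15$, one less than its product model.

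In both examples the product model is not minimal, and Theorem 3.3 still recovers the sources.

### 4.2 Failure without Ergodicity

For a random integer $J\in\{0,\dots,4\}$, consider the binary source of rate $1/2$ that draws $J$ once and then emits i.i.d. letters with $P(a)=(1+J)/6$. It is a stationary HMM with a reducible hidden chain. Since $e_c*e_{c'}=e_{c+c'}$, the interleaving of two such sources depends only on the law of $J+J'$.

We use the classical pair of decompositions of a fair die (see Krasner and Ranulac 1937):
$$\mathrm{Unif}\{0,1\}+\mathrm{Unif}\{0,2,4\}\ \overset{d}{=}\ \mathrm{Unif}\{0,1,2\}+\mathrm{Unif}\{0,3\}.$$
The two resulting decompositions of one stream have no common refinement into stationary sources, even up to noise.

To see this, multiply the limiting frequency of $a$ in a stationary source by its rate. These random variables add independently under interleaving, and noise only translates them. A two-point law has no nontrivial decomposition. A common refinement would therefore make $\mathrm{Unif}\{0,1\}$ a summand of one of the laws on the right.

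It is not a summand of the two-point law $\mathrm{Unif}\{0,3\}$. It is not a summand of $\mathrm{Unif}\{0,1,2\}$ either, because its characteristic function vanishes at frequency $\pi$ while that of $\mathrm{Unif}\{0,1,2\}$ does not.

## 5 Results and Discussion

An ergodic HMM has only finitely many decompositions up to noise, and enlarging the model class creates no new ones. In particular, every independent component of it has finite rank. For each prime, the stream determines the minimal matrices up to a change of basis and the shifts $M_a\mapsto M_a+c_aI$.

The results have several limits. The switch is memoryless, whereas the disjoint-alphabet theory also permits switches with memory. We recover source laws, since individual symbols generally cannot be attributed with certainty. The estimator has a pointwise guarantee, and we do not claim that it is computationally efficient.

Two boundary questions also remain. Without Assumption 3.4, we do not prove that every prime is equivalent to a source. For higher-order chains in which every letter has bounded runs, Theorem 3.3 applies, but we do not prove that the chain is a single prime.

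## 6 Conclusion

We have shown that ergodic hidden Markov sources factor uniquely under random interleaving, even when competing explanations use arbitrary processes. Under positive emissions, this factorization is the unique finest decomposition into independent sources up to noise, and it can be learned from one stream. Natural next steps are an efficient factorization algorithm with finite-sample guarantees and an extension to sources of infinite rank.

## Appendix A: Detailed Proofs for Section 3

We write $\mathcal R_{\mathbb C}$ for the complex version of $\mathcal R$. Equivalence of complex series allows complex $c$.

### A.1 Standard Facts and the Generating Transform

Let $G$ be the connected, simply connected complex group with Lie algebra $\mathfrak g$, and put $\Delta_\mu(g)=u_\mu gv_\mu$. We use the following published results.

**(S1) Minimal representations** (Berstel and Reutenauer 2011). A representation is minimal exactly when the vectors $uM_w$ and $M_wv$ span their respective spaces. It is then unique up to similarity and is a subquotient of every other representation. A real series of finite rank has a real minimal representation. Series with representations of dimensions $d,d'$ are equal if they agree on all words of length less than $d+d'$.

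**(S2) Semisimple Lie algebras** (Humphreys 1972).

- A nonzero subalgebra of $\mathfrak{sl}(V)$ that acts irreducibly is semisimple.
- Jordan decomposition in $\mathfrak g$ is preserved in every finite-dimensional module.
- In $V_\mu$, the weight $\mu$ is simple, and $\mu-\beta_i$ is a weight when $\mu_i>0$. Every weight other than $\mu$ is obtained from one of these $\mu-\beta_i$ by subtracting zero or more simple roots.
- By Weyl's formula, $\dim V_\mu$ is strictly increasing in each $\mu_i$.
- The vector $v_\mu\otimes v_\nu$ generates a direct summand $V_{\mu+\nu}$ of $V_\mu\otimes V_\nu$.

**(S3) Factoriality** (Popov 1974). The ring $\mathbb C[G]$ is a unique factorization domain, and its units are constants.

It follows that $\Delta_{\omega_i}$ is prime in $\mathbb C[G]$. Indeed, it is an eigenfunction of the product of two opposite Borel subgroups, acting by left and right translation. That group is connected, so each irreducible factor is also an eigenfunction. By the algebraic Peter–Weyl theorem, the eigenfunctions are the multiples of the $\Delta_\mu$. Finally, $\omega_i$ is not a sum of nonzero dominant weights.

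**(S4) Cartan decomposition** (Knapp 2002). The modules $V_\mu$ have Hermitian norms with $\|u_\mu\|=\|v_\mu\|=1$ and the following property. For each $g\in G$, there is $Y$ in the Cartan subalgebra, with all $\beta_i(Y)\ge0$, such that the singular values of $g$ on every $V_\mu$ are $e^{\chi(Y)}$. Here $\chi$ runs over the weights of $V_\mu$ with multiplicity.

**(S5) Monodromy** (Chevalley 1946, Chapter II). A local homomorphism from a connected identity neighborhood of $G$ into any group extends to a homomorphism on $G$.

Write $x\cdot y$ for the equivariant projection of $x\otimes y$ onto $V_{\mu+\nu}$, normalized by $v_\mu\cdot v_\nu=v_{\mu+\nu}$. The top weight of the tensor product is simple, so
$$u_{\mu+\nu}\,g\,(x\cdot y)=(u_\mu gx)(u_\nu gy). \tag{2}$$
For nonzero $x,y$, both factors on the right are nonzero holomorphic functions on the connected group $G$. Thus $x\cdot y\ne0$. Equivariance also gives the Leibniz rule $X(x\cdot y)=Xx\cdot y+x\cdot Xy$.

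For a word $w=a_1\cdots a_m$, define the power series
$$\hat p_w(t)=\sum_{j\in\mathbb N^m}p(a_1^{j_1}\cdots a_m^{j_m})\prod_{i=1}^m\frac{t_i^{j_i}}{j_i!}.$$
The coefficient of $t_1\cdots t_m$ is $p(w)$. Counting subsets in (1) gives $\widehat{(p*q)}_w=\hat p_w\hat q_w$. Moreover, $p\in\mathcal R_{\mathbb C}$ exactly when all $\hat p_w$ are entire and
$$|\hat p_w(t)|\le Ce^{C\|t\|_1} \tag{3}$$
for a constant independent of $w$. One direction follows by summing the series, and the other by Cauchy's inequality on the unit polydisc.

Let $\Gamma$ be the free product of copies of $(\mathbb C,+)$, one for each letter. Write $[t]_w\in\Gamma$ for the product of the $t_i$, each taken in the copy $a_i$. The value $\hat p_w(t)$ is unchanged by deleting a zero coordinate or merging adjacent coordinates with the same letter. Hence $\hat p([t]_w)=\hat p_w(t)$ defines a function on $\Gamma$.

**Lemma A.1.**

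*(a) $\mathcal R_{\mathbb C}$ is an integral domain.*

*(b) Its units with value one on the empty word are the $e_c$.*

*(c) Let $q,\varphi\in\mathcal R_{\mathbb C}$ with $\varphi(\varnothing)=1$. If every $\hat q_w/\hat\varphi_w$ extends to an entire function, then $\varphi$ divides $q$.*

*Proof.* (a) If $p(w)\ne0$ and $q(w')\ne0$, then $\hat p_{ww'}$ and $\hat q_{ww'}$ are nonzero. So is their product.

(b) Each $e_c$ has inverse $e_{-c}$. Conversely, the transform of a unit has no zeros, so $\hat p_w=e^h$ with $h$ entire and $h(0)=0$. By (3) and the Borel–Carathéodory inequality, $h$ is linear. Its coefficients are the $p(a_i)$, so $p(w)=\prod_ip(a_i)$.

(c) Solve $q=\varphi*r$ by induction on word length. Then $\hat r_w$ is the Taylor series of the entire quotient. Fix $t$, and let $\langle\cdot\rangle$ denote the average over the points $\zeta t$ with $|\zeta|=2$.

Since $\hat\varphi_w(0)=1$, Jensen's inequality gives $\langle\log^-|\hat\varphi_w|\rangle\le\langle\log^+|\hat\varphi_w|\rangle$. The Poisson inequality for subharmonic functions then gives
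$$\log^+|\hat r_w(t)|\le3\langle\log^+|\hat r_w|\rangle\le3\langle\log^+|\hat q_w|\rangle+3\langle\log^+|\hat\varphi_w|\rangle .$$
Thus $r$ satisfies (3). ∎

### A.2 Proof of Lemma 3.2 (Structure of an Ergodic Source)

Let $(u,M_a,v)$ be a minimal representation on a complex space $V$, and put $A=\sum_aM_a$. Since $p$ is not memoryless, $2\le\dim V\le d$.

Irreducibility of $T$ gives $e^{t(T-I)}\to\mathbf 1\pi$ as $t\to\infty$, including in the periodic case. For all words $x,y$, therefore,
$$uM_xe^{t(A-\alpha I)}M_yv=\alpha^{|x|+|y|}\pi T_xe^{\alpha t(T-I)}T_y\mathbf 1\longrightarrow p(x)p(y).$$
By (S1), $e^{t(A-\alpha I)}\to vu$. So $\alpha$ is an algebraically simple eigenvalue of strictly largest real part, with spectral projection $vu$.

The unital algebra generated by the $M_a$ contains $vu$. It then contains every $M_yvuM_x$, and these span $\operatorname{End}(V)$. Hence the $M_a$ act irreducibly.

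Put $c_a=\operatorname{tr}(M_a)/\dim V$ and $X_a=M_a-c_aI$. By (S2), the $X_a$ generate a semisimple Lie algebra $\mathfrak g$. Let $H$ be the semisimple part of $\sum_aX_a$. Choose a Cartan subalgebra containing $H$, and simple roots with $\operatorname{Re}\beta_i(H)\ge0$. Write $V=V_\lambda$.

(a) The eigenvalues of $\sum_aX_a$ are the numbers $\chi(H)$ for weights $\chi$, and $\lambda(H)$ has maximal real part. It is therefore the simple dominant eigenvalue. An operator and its semisimple part have the same spectral projections, so $vu=v_\lambda u_\lambda$. Thus $p=e_c*\delta_\lambda$. Strict monotonicity of dimension gives $1+\sum_i\lambda_i\le\dim V_\lambda\le d$.

(b) Define a homomorphism $\rho:\Gamma\to G$ by $\rho([t]_a)=\exp(tX_a)$. Then $\hat\delta_\mu=\Delta_\mu\circ\rho$. Equation (2) gives $\Delta_{\mu+\nu}=\Delta_\mu\Delta_\nu$, which proves the claim.

(c) The $X_a$ act irreducibly on $V_\mu$, so this representation is minimal. The dimension bounds follow from (S2).

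If $\lambda_i>0$, then $\lambda-\beta_i$ is a weight of $V_\lambda$, and strict dominance forces $\operatorname{Re}\beta_i(H)>0$. By (S2), every weight $\chi\ne\mu$ of $V_\mu$ consequently satisfies $\operatorname{Re}\chi(H)<\operatorname{Re}\mu(H)$. The eigenvalue $\mu(H)$ is thus simple and strictly dominant, with projection $v_\mu u_\mu$. ∎

### A.3 Proof of Theorem 3.3 (Unique Factorization)

A memoryless source is a unit and has $K=0$. Otherwise, use Lemma 3.2. Steps 1–4 prove that each $\delta=\delta_{\omega_i}$ is prime in $\mathcal R_{\mathbb C}$.

Put $\Delta=\Delta_{\omega_i}$, $Z=\{\Delta=0\}$, and $Z^\circ=\{g\in Z:d\Delta(g)\ne0\}$. By (S3), $Z$ is an irreducible hypersurface and $Z^\circ$ is its smooth locus. Hence $Z^\circ$ is path connected, and $Z\setminus Z^\circ$ has codimension at least two in $G$.

**Step 1: A local section of $\rho$.** Consider the span of all $\operatorname{Ad}(\rho(\gamma))X_a$. It contains the generators and is invariant under each $\exp(t\operatorname{ad}X_a)$, hence under each $\operatorname{ad}X_a$. It therefore equals $\mathfrak g$.

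Choose a basis $Y_j=\operatorname{Ad}(\rho(\gamma_j))X_{a_j}$. Then
$$\rho\Big(\prod_j\gamma_j[z_j]_{a_j}\gamma_j^{-1}\Big)=\prod_j\exp(z_jY_j)$$
is a holomorphic chart near the identity. Inverting it gives an open identity neighborhood $U$ and a map $\sigma:U\to\Gamma$ with $\rho(\sigma(g))=g$ and $\sigma(1)=1$. This map has the form $[t(g)]_w$, with $w$ fixed and $t$ holomorphic.

**Step 2: The kernel is connected.** A *path* in $\Gamma$ will mean a map $\tau\mapsto[t(\tau)]_w$ on $[0,1]$, with $w$ fixed and $t$ continuous. Pointwise products and inverses of paths are paths.

Let $\Lambda=\ker\rho$. Let $\Lambda_0$ consist of the endpoints of paths that start at $1$ and remain in $\Lambda$. It is a normal subgroup of $\Gamma$.

Choose a connected open identity neighborhood $U'$ with $U'U'\subseteq U$. For $g,h\in U'$, moving both to the identity within $U'$ shows that
$$\sigma(g)\sigma(h)\sigma(gh)^{-1}\in\Lambda_0 .$$
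By (S5), the restriction of $\sigma$ to $U'$, taken modulo $\Lambda_0$, extends to a homomorphism $\eta:G\to\Gamma/\Lambda_0$.

For small $t$, moving $t$ to zero shows that $[t]_a^{-1}\sigma(\exp tX_a)\in\Lambda_0$. Thus $\eta\circ\rho$ agrees with the quotient map on these $[t]_a$. They generate $\Gamma$, so the two maps agree everywhere. It follows that $\Lambda=\Lambda_0$.

**Step 3: Paths above $Z^\circ$.** Take $\gamma_0,\gamma_1\in\rho^{-1}(Z^\circ)$ and join their images by a path $g(\tau)$ in $Z^\circ$. Choose a subdivision such that $g(\tau_{j-1})^{-1}g(\tau)\in U$ for $\tau\in[\tau_{j-1},\tau_j]$. Let $\tau^{(j)}$ be the point of that interval nearest to $\tau$. Then
$$\gamma(\tau)=\gamma_0\prod_j\sigma\big(g(\tau_{j-1})^{-1}g(\tau^{(j)})\big)$$
is a path starting at $\gamma_0$, with $\rho(\gamma(\tau))=g(\tau)$.

By Step 2, there is a path $n(\tau)$ in $\Lambda$ from $1$ to $\gamma(1)^{-1}\gamma_1$. The product $\gamma(\tau)n(\tau)$ joins $\gamma_0$ to $\gamma_1$ inside $\rho^{-1}(Z^\circ)$.

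**Step 4: Primality.** For every word $w$ of length $m$, the map
$$\Phi_w:\mathbb C^m\times U\to G,\qquad \Phi_w(t,g)=\rho([t]_w)\,g,$$
is a submersion. For $q\in\mathcal R_{\mathbb C}$, the function $\tilde q_w(t,g)=\hat q([t]_w\sigma(g))$ is holomorphic.

Suppose $\delta$ divides $q*r$. Then $\hat q\hat r$ vanishes on $\rho^{-1}(Z^\circ)$. We claim that one factor vanishes on this entire set.

Otherwise, choose points $\gamma_0,\gamma_1$ in it with $\hat q(\gamma_0)\ne0$ and $\hat r(\gamma_1)\ne0$. Join them by a path $[t(\tau)]_w$ from Step 3. The points $(t(\tau),1)$ lie in one connected component of the complex manifold $\Phi_w^{-1}(Z^\circ)$. On that component, $\tilde q_w$ and $\tilde r_w$ are nonzero holomorphic functions with zero product. This contradicts the identity theorem.

Say that $\hat q$ vanishes on $\rho^{-1}(Z^\circ)$, and now let $w$ be arbitrary. The function $\Delta\circ\Phi_w$ has a simple zero along $\Phi_w^{-1}(Z^\circ)$. So $\tilde q_w/(\Delta\circ\Phi_w)$ is holomorphic outside $\Phi_w^{-1}(Z\setminus Z^\circ)$. That analytic set has codimension at least two, so Riemann's extension theorem extends the quotient across it.

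Setting $g=1$ shows that $\hat q_w/\hat\delta_w$ is entire. By Lemma A.1(c), $\delta$ divides $q$. Since $\delta$ has rank at least two, it is not a unit. Hence it is prime.

**Step 5: Real factors and groupings.** By Lemma 3.2, $p$ is a unit times a product of at most $d-1$ centered complex primes. In an integral domain, a factorization into primes is unique up to units. By Lemma A.1(b), two centered series that differ by a unit are equal. Since $p$ is real, complex conjugation therefore preserves the multiset of its factors.

A quotient of real series is real, so each real factor is prime in $\mathcal R$. Pair each nonreal factor $\psi$ with $\bar\psi$. If $\psi*\bar\psi$ divides a product of two real series, then $\psi$ divides one of them. By conjugation, $\bar\psi$ divides the same one. These two primes do not differ by a unit, so their product divides it too. Thus $\psi*\bar\psi$ is prime in $\mathcal R$.

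Every resulting real prime is equivalent to some $\delta_\mu$ with $0\ne\mu\le\lambda$, and so has rank at most $d$. Uniqueness in $\mathcal R$ follows as above. This proves (a).

For (c), the prime $\varphi_1$ divides some $q_j$. Cancel it on both sides and repeat with the remaining primes.

For (b), do the same without $b$. The remaining quotients multiply to a unit, so each is a unit. By Lemma A.1(b), each has the form $e_c$. ∎

### A.4 Proof of Theorem 3.5 (Unique Finest Decomposition)

The argument uses the link between singular-value gaps and invariant cones (Bochi and Gourmelon 2009), cross-positivity (Schneider and Vidyasagar 1970), and polyhedral realization (Heller 1965). We prove the forms that we need.

Let $\Gamma_+$ consist of the elements $\gamma=[t]_w$ with all $t_i\ge0$, and put $|\gamma|=\sum_it_i$. For a representation $(u,M_a,v)$, define
$$R(\gamma)=\prod_ie^{t_iM_{a_i}},\qquad f(\gamma)=uR(\gamma)v,\qquad \bar R(\gamma)=R(\gamma)/f(\gamma).$$
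Write $s_1,s_2$ for the two largest singular values. Call the representation *forgetful* if $f$ has no zeros on $\Gamma_+$ and the following hold there:

- **(F1)** $\|\bar R(\gamma)\|$ is bounded.
- **(F2)** $|f(\gamma\gamma')|/|f(\gamma)f(\gamma')|$ is bounded away from zero.
- **(F3)** $s_2(\bar R(\gamma))\to0$ uniformly as $|\gamma|\to\infty$.

These properties are unchanged by similarity and by the shifts $M_a\mapsto M_a+c_aI$. They also pass to a minimal representation, whose products have the form $L_1R(\gamma)L_2$ for fixed matrices $L_1,L_2$.

**Step 1: The HMM is forgetful.** Take $M_a=\alpha T_a$. If $|\gamma|=1$, some letter $a$ receives total time at least $1/|\Sigma|$. Entrywise,
$$0<e^{M_a/|\Sigma|}\le R(\gamma)\le e^{\alpha T}.$$
So products of length one have entries in a fixed compact subinterval of $(0,\infty)$.

If $|\gamma|\ge2$, split off its first and last pieces of length one. All entries of $R(\gamma)$ are then within a constant factor of one another and of $f(\gamma)$. If $|\gamma|\le2$, we have $I\le R(\gamma)\le e^{2\alpha T}$.

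In both cases $\bar R(\gamma)$ is bounded, and all entries of $\pi\bar R(\gamma)$ and $\bar R(\gamma)\mathbf 1$ are bounded away from zero. This proves (F1) and (F2).

Each piece of length one contracts Hilbert's projective metric by a uniform factor below one (Birkhoff 1957). Hence all $2\times2$ minors of $\bar R(\gamma)$ tend uniformly to zero, which gives (F3).

**Step 2: Each prime is forgetful.** Let the prime be $\varphi\sim\delta_\mu$, and put $\nu=\lambda-\mu$. By Step 1, $V_\lambda$ is forgetful. In particular, neither $\Delta_\mu$ nor $\Delta_\nu$ vanishes on $\rho(\Gamma_+)$. For $g$ in this set, (S4) gives
$$\frac{\|g\|_{V_\lambda}}{|\Delta_\lambda(g)|}=\frac{\|g\|_{V_\mu}}{|\Delta_\mu(g)|}\cdot\frac{\|g\|_{V_\nu}}{|\Delta_\nu(g)|}.$$
Both factors are at least one, so (F1) holds for $\mu$ and $\nu$.

The ratio in (F2) for $\lambda$ is the product of the ratios for $\mu$ and $\nu$. The ratio for $\nu$ is bounded above by (F1). Hence (F2) holds for $\mu$.

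By (S2) and (S4), on $V_\mu$ we have
$$s_2(g)/s_1(g)=\max_{i:\,\mu_i>0}e^{-\beta_i(Y)}.$$
This is at most the corresponding ratio on $V_\lambda$, which tends to zero. Together with (F1), this proves (F3) for $\mu$.

From now on, $(u,M_a,v)$ is a real minimal representation of $\varphi$. It is forgetful, and $f>0$ on $\Gamma_+$ by continuity. By Lemma 3.2(c), $u$ and $v$ are eigenvectors of $\sum_aM_a$ for the same simple eigenvalue.

**Step 3: Positivity survives perturbation.** The set $O=\{\bar R(\gamma)v:\gamma\in\Gamma_+\}$ is bounded and lies in the hyperplane $ux=1$. Let $O_r$ be its $r$-neighborhood in that hyperplane. By (F1) and (F2), there are $r,\kappa>0$ such that
$$u\bar R(\gamma)x\ge\kappa\qquad(\gamma\in\Gamma_+,\ x\in O_r).$$

For $B=\bar R(\gamma)$, the map $x\mapsto Bx/(uBx)$ sends $O$ into $O$. For $x,y\in O_r$,
$$\left\|\frac{Bx}{uBx}-\frac{By}{uBy}\right\|\le\kappa^{-2}\|u\|\,\|Bx\wedge By\|\le C\,s_1(B)s_2(B).$$
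Choose $L$ so large that this map sends $O_r$ into $O_{r/2}$ whenever $|\gamma|=L$.

A *perturbed product* is $R'=\prod_ie^{t_i(M_{a_i}+E_i)}$, with $t_i\ge0$ and real matrices $\|E_i\|\le\varepsilon$. Put $m_0=\max_a\|M_a\|$. If its total time is at most $L$, Duhamel's formula gives
$$\|R'-R(\gamma)\|\le\varepsilon Le^{L(m_0+\varepsilon)},$$
regardless of the number of factors. Also, (F1) gives $f(\gamma)\ge\|R(\gamma)\|/C\ge e^{-Lm_0}/C$.

For sufficiently small $\varepsilon$, two conclusions follow. Every perturbed product of time at most $L$ satisfies $uR'x>0$ on $O_r$. Every one of time exactly $L$ maps $O_r$ into itself after normalization. Cutting a longer product into blocks of time $L$, starting from the right, proves that $uR'v>0$ for all perturbed products.

**Step 4: A strictly invariant cone.** Define
$$\mathcal K=\{x:uR'x\ge0\text{ for every perturbed product }R'\}.$$
This closed convex cone contains $v$, and its dual cone $\mathcal K^*$ contains $u$. It is invariant under every $e^{t(M_a+E)}$ with $t\ge0$ and $\|E\|\le\varepsilon$.

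Suppose unit vectors $x\in\mathcal K$ and $\xi\in\mathcal K^*$ satisfy $\xi x=0$. Differentiating at $t=0$ gives $\xi(M_a+E)x\ge0$. Taking $E=-\varepsilon\xi^\top x^\top$ yields $\xi M_ax\ge\varepsilon$.

By compactness, for a large constant $c$ the matrices $M'_a=M_a+cI$ satisfy $\xi M'_ax>0$ for all unit $x\in\mathcal K$ and $\xi\in\mathcal K^*$. So each $M'_a$ maps $\mathcal K\setminus\{0\}$ into the interior of $\mathcal K$.

**Step 5: Hidden states.** The images of the unit vectors of $\mathcal K$ under the $M'_a$ form a compact subset of its interior. Cover this set by the interiors of finitely many simplices contained in the interior of $\mathcal K$. Let $W$ be the matrix whose columns are their vertices.

Each column of $M'_aW$ is interior to the cone generated by the columns of $W$. It is therefore a strictly positive combination of them. Hence $M'_aW=WQ_a$ for entrywise positive matrices $Q_a$.

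Write $u\sum_aM'_a=\alpha'u$. The positive row vector $uW$ is a left eigenvector of $Q=\sum_aQ_a$, so $\alpha'>0$ is the Perron eigenvalue of $Q$. Let $y>0$ be its right eigenvector, normalized by $uWy=1$. Since $\alpha'$ is a simple eigenvalue of $\sum_aM'_a$, we have $Wy=v$.

With $D=\operatorname{diag}(y)$, put
$$T'_a=D^{-1}Q_aD/\alpha',\qquad \pi'=uWD.$$
These define a stationary HMM with positive matrices, and
$$uM'_wv=(\alpha')^{|w|}\pi'T'_w\mathbf 1 .$$
Its series is equivalent to $\varphi$.

By Theorem 3.3(b), this HMM is indecomposable. Conversely, a component of $p$ containing two or more primes is equivalent to the interleaving of their HMMs, and so is decomposable. Every indecomposable component thus contains exactly one prime. ∎

### A.5 Proof of Theorem 3.6 (Identifiable Sources)

By Appendix A.3, it suffices to show that $\lambda$ is fundamental. Suppose instead that $\lambda=\mu+\nu$ with both terms nonzero and dominant.

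The product in (2) has no zero divisors, obeys the Leibniz rule, and spans $V_\lambda$. Hence, for any $X\in\mathfrak g$, the eigenvalues on $V_\lambda$ are exactly the sums of an eigenvalue on $V_\mu$ and one on $V_\nu$.

**Case (a).** By Lemma 3.2(c), $\sum_aX_a$ has eigenvalues $\mu(H)-y_1$ on $V_\mu$ and $\nu(H)-y_2$ on $V_\nu$, with $\operatorname{Re}y_1,\operatorname{Re}y_2>0$. Therefore $A$ has the eigenvalues
$$\alpha-y_1,\qquad \alpha-y_2,\qquad \alpha-y_1-y_2 .$$
By (S1), these are also eigenvalues of $\alpha T$. Dividing by $\alpha$ gives the excluded relation.

**Case (b).** For a stationary Markov source of order $m$,
$$p(xa^my)\,p(a^m)=p(xa^m)\,p(a^my).$$
If $p(a^m)=0$, then every $p(xa^my)$ vanishes. In either case, minimality gives $\operatorname{rank}M_a^m\le1$.

The spectrum of $M_a$, with multiplicities, is thus $\{\theta_a,0,\dots,0\}$. If $\theta_a\ne0$, then $M_a^{m+1}=\theta_aM_a^m$, so $\theta_a=p(a^{m+1})/p(a^m)>0$.

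Suppose first that some $\theta_a>0$, as is the case when $a$ has unbounded runs. Then $X_a$ has exactly two distinct eigenvalues on $V_\lambda$, and at least one is algebraically simple.

If $X_a$ had two distinct eigenvalues on each of $V_\mu$ and $V_\nu$, there would be at least three distinct sums. So it has a single eigenvalue on one of them, say $V_\nu$. Every generalized eigenspace in $V_\lambda$ then contains $x\cdot V_\nu$ for some eigenvector $x\in V_\mu$. That subspace has dimension at least two, which contradicts simplicity.

The remaining case has order one and all $\theta_a=0$. Choose a letter with $X_a=M_a\ne0$. It has rank one and square zero on $V_\lambda$, and it is nilpotent on both factors by (S2).

Let $j,j'$ be its largest nonvanishing powers on $V_\mu,V_\nu$. The Leibniz rule shows that its largest nonvanishing power on $V_\lambda$ is $j+j'$. We may therefore assume $j=1$ and $j'=0$. Its image then contains $(X_ax)\cdot V_\nu$ for some $X_ax\ne0$, which contradicts rank one.

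**Identifiability.** Theorem 3.3 now identifies the sources up to equivalence. Suppose two non-memoryless finite-order Markov sources satisfy $p'=e_c*p$. Comparing the spectra of their minimal matrices gives
$$\{\theta_a+c_a,c_a,\dots,c_a\}=\{\theta'_a,0,\dots,0\}.$$
If $c_a\ne0$, the dimension must be two, with $c_a=\theta'_a>0$ and $\theta_a+c_a=0$. This is impossible because $\theta_a\ge0$. Hence $p'=p$, including the rates. Cancelling these sources from the stream identifies the pooled noise. ∎

### A.6 Proof of Theorem 3.7 (Learning the Primes)

Use the distance
$$D(P,P')=\sum_w(2|\Sigma|)^{-|w|}\,|P(w)-P'(w)|.$$
The laws of stationary $d$-state HMMs form a compact set. By (S1), truncation to words of length at most $2d$ is injective on this set, and hence is a homeomorphism onto its image. Let $\mathcal P_d$ be the semialgebraic set of truncations of irreducible $d$-state HMMs.

For a point of $\mathcal P_d$, consider lists of at most $d-1$ real minimal representations of centered series, each of dimension between $2$ and $d$. Require their product to equal the centered version of the law. By (S1), this is a first-order condition over the reals. By Theorem 3.3, such lists exist, and the longest ones represent exactly the primes.

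We use three facts about semialgebraic sets (van den Dries 1998):

- First-order definable sets are semialgebraic.
- A semialgebraic relation with nonempty fibers has a semialgebraic selection.
- The domain of a semialgebraic map splits into finitely many embedded $C^1$ manifolds on which the map is $C^1$.

These give a selection of the prime representations that is $C^1$, with fixed output dimensions, on each of finitely many manifolds. Each manifold is a countable union of compact sets on which the selection is Lipschitz. Enumerate these sets and maps, over all $d$, as $(C_j,F_j)$. Regarded as a set of laws, each $C_j$ is compact under $D$, and $F_j$ is Lipschitz under $D$.

Let $\hat P_N(w)$ be the empirical frequency of $w$ when $|w|\le N/2$, and zero otherwise. At lag $h\ge|w|$, the covariance of two occurrences of $w$ is
$$\pi T_w\big(T^{h-|w|}-\mathbf 1\pi\big)T_w\mathbf 1 .$$
For irreducible $T$, the partial sums of $T^i-\mathbf 1\pi$ are bounded. Thus $\operatorname{Var}\hat P_N(w)\le C(|w|+1)/N$ for $|w|\le N/2$. Summing over words gives $\mathbb E\,D(\hat P_N,P)=O(N^{-1/2})$.

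The estimator uses selection by enumeration, as in Dembo and Peres (1994). It chooses the least $j\le N$ with $D(\hat P_N,C_j)\le N^{-1/3}$, takes a nearest point $P'\in C_j$, and outputs $F_j(P')$. If no index qualifies, it outputs the empty list.

Let $j_*$ be the first index with $P\in C_{j_*}$. Each earlier set has positive distance from $P$, so the estimator selects $j_*$ with probability tending to one. On that event, the number of primes and their ranks are correct, and
$$D(P',P)\le2D(\hat P_N,P).$$
The Lipschitz property of $F_{j_*}$ gives the error bound $O_P(N^{-1/2})$. ∎
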